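\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\Gap}{Gap}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\la{\langle}
\def\ra{\rangle}

\title{Optimal contracting-domain methods for saddle-point problems with two different geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the dimension-free oracle complexity of smooth convex-concave saddle-point problems, for every order $p \ge 1$ and every pair of degrees of uniform convexity of the two feasible sets. This includes sets with no useful prox-function. For functions with Lipschitz continuous Hessian, minimization over an arbitrary bounded convex set is known to admit the rate $\O(1/k^2)$, where $k$ is the number of oracle calls. We show that the optimal rate becomes $\Theta(1/k^{3/2})$ against an opponent with Euclidean geometry, and $\Theta(1/k)$ against an arbitrary opponent. For monotone variational inequalities it is $\Theta(1/k)$ in both cases, so the saddle-point structure gives a polynomial gain. The upper bounds are attained by one method, which contracts the domain of the player with the worse geometry and maintains global lower and upper models of the objective. The lower bounds hold for randomized methods with any local oracle.
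\end{abstract}

\section{Introduction}

Most global complexity bounds in convex optimization rely on a prox-function that fits the feasible set. Doikov and Nesterov~\cite{DN20} showed that Newton's method can do without one. Their Contracting-Domain Newton Method minimizes a convex function with Lipschitz continuous Hessian over any bounded convex set at the rate $\O(1/k^2)$, in every norm. With derivatives of order $p$, the rate is $\O(1/k^p)$~\cite{DN23}. These rates are optimal up to logarithmic factors~\cite{GN15,CGM24}.

In constrained and robust optimization, the objective is itself a maximum over a second variable. High-order methods for such saddle-point problems are usually derived for monotone variational inequalities. The rate $\O(1/k^{3/2})$ of Monteiro and Svaiter~\cite{MS12} was extended to $\O(1/k^{(p+1)/2})$ for strongly convex prox-functions~\cite{ABJS22,JM25}, and adapted to $\ell_q$-norms in~\cite{VB26}. In the Euclidean case, the improvements~\cite{CLLZ25,Hal26} recently led to the optimal exponent $(3p-1)/2$, both for variational inequalities~\cite{ZW26,ZC26,JY26} and for saddle-point problems~\cite{CZ26,LZ26}.

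These results need a good prox-function for \emph{both} players. However, one player often chooses from a general polytope or a box, while the other chooses a distribution or a vector in a Euclidean ball. We are not aware of a tight high-order bound for this situation.

In this paper, we give such a bound for all pairs of geometries. A set has \emph{type} $(q,R)$ if it carries a prox-function that is uniformly convex of degree $q$, with size $R$ (Section~\ref{S:not}). Every bounded convex set of diameter $D$ has type $(\infty,D)$. Let $a \ge b$ be the two numbers $R_X k^{-1/q_X}$ and $R_Y k^{-1/q_Y}$ corresponding to the feasible sets $X$ and $Y$. If the $p$th derivative is Lipschitz continuous with constant $H$, then the best possible guarantee for the duality gap after $k$ oracle calls is
\begin{equation}\label{main}
\Theta\Bigl( \frac{H a^p\, b}{k^{p-1}} + \frac{H a^{p+1}}{k^p} \Bigr),
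\end{equation}
with constants depending only on $p$. The second term is the cost of minimization. The first one is the cost of having an opponent, and it is only linear in the smaller number $b$. For $p=2$ and fixed sizes, we obtain the following rates.

\begin{center}
\begin{tabular}{llcc}
\toprule
$X$ & $Y$ & Saddle-point problem & Variational inequality \\
\midrule
arbitrary & one point & $k^{-2}$ & $k^{-1}$ \\
arbitrary & $q_Y=2$ & $k^{-3/2}$ & $k^{-1}$ \\
arbitrary & arbitrary & $k^{-1}$ & $k^{-1}$ \\
$q_X = 2$ & $q_Y=2$ & $k^{-5/2}$ & $k^{-5/2}$ \\
$q_X$ & $q_Y \le q_X$ & $k^{-1-2/q_X-1/q_Y}$ & $k^{-1-3/q_X}$ \\
\bottomrule
\end{tabular}
\end{center}
Thus, the rate of~\cite{DN20} and the recent Euclidean rate are two special cases of~\eqref{main}.

In Section~\ref{S:models}, we show that a saddle-point problem on a small domain always improves one of two global models of the objective. Section~\ref{S:aux} gives a method for this auxiliary problem. In Section~\ref{S:method}, we combine them and get the upper bound in~\eqref{main}. Section~\ref{S:lower} contains the lower bound, and Section~\ref{S:disc} discusses the limits of our results. The proofs are collected in the Appendix.

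\section{Problem formulation and notations}\label{S:not}

We consider the composite problem
\begin{equation}\label{prob}
\min_{x \in X}\max_{y \in Y}\; F(x,y) := f(x,y) + \psi_X(x) - \psi_Y(y).
\end{equation}
Here $X$ and $Y$ are compact convex sets in finite-dimensional spaces, and $\psi_X,\psi_Y$ are known continuous convex functions on them. The function $f$ is convex-concave on $Z := X \times Y$ and $p$ times continuously differentiable around $Z$. One oracle call returns $f(z), Df(z), \dots, D^p f(z)$ at a point $z \in Z$. The accuracy measure is
$$
\Gap(x,y) := \max_{y' \in Y} F(x,y') - \min_{x' \in X} F(x',y).
$$
We fix arbitrary norms for the two variables, put $\|(x,y)\| := \max\{\|x\|_X,\|y\|_Y\}$, and assume that
\begin{equation}\label{lip}
\|D^p f(z) - D^p f(z')\| \le H\|z-z'\|, \qquad z,z' \in Z,
\end{equation}
in the induced norm of $p$-linear forms. The operator $V := (\nabla_x f, -\nabla_y f)$ is monotone on $Z$. Let $T_c$ be its Taylor polynomial of degree $p-1$ at $c$. By~\eqref{lip},
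\begin{equation}\label{taylor}
\|V(z) - T_c(z)\|_* \le H\|z-c\|^p, \qquad z,c \in Z.
\end{equation}

A \emph{prox-function} of a compact convex set $Q$ is any continuous convex $\omega: Q \to [0,1]$. Denote
$$
J_\omega(v,v') := \omega(v) + \omega(v') - 2\omega\bigl(\tfrac{v+v'}{2}\bigr).
$$
A nondecreasing function $\rho: (0,\infty) \to [0,\infty)$ is a \emph{modulus} of $\omega$ if, for all $t>0$,
\begin{equation}\label{modulus}
\rho(2t) \le 2\rho(t), \qquad\text{and}\qquad J_\omega(v,v') \le t \;\Rightarrow\; \|v-v'\| \le \rho(t).
\end{equation}
In particular, the diameter of $Q$ is at most $\rho(2)$. The set has \emph{type} $(q,R)$, where $q \in [2,\infty]$, if it is given with a prox-function of modulus $\rho(t) = Rt^{1/q}$. The main examples are as follows.
\begin{itemize}
\item A set of diameter at most $D$ has type $(\infty,D)$, with $\omega \equiv 0$.
\item A subset of the $\ell_q$-ball of radius $r$, $2 \le q<\infty$, has type $(q,2r)$ in the $\ell_q$-norm, with $\omega(v) = \|v\|_q^q/r^q$. This is Clarkson's inequality.
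\item The simplex in $\R^n$ has type $(2,2\sqrt{\ln n})$ in the $\ell_1$-norm, with the normalized entropy. This is Pinsker's inequality.
\end{itemize}

We fix prox-functions $\omega_X,\omega_Y$ with moduli $\rho_X,\rho_Y$, not both zero. For $k \ge 1$, let $a_k$ be the larger and $b_k$ the smaller of $\rho_X(1/k)$ and $\rho_Y(1/k)$. Our rate is
$$
\Phi(k) := \frac{a_k^p\, \max\{b_k,\, a_k/k\}}{k^{p-1}}.
$$
This function is nonincreasing, and $\Phi(k) \le 2^{2p+1}\Phi(2k) \le 8^p\Phi(2k)$.

\section{Lower and upper models of objective function}\label{S:models}

A \emph{lower model} is a point $\bar y \in Y$ together with an affine function $l$, and an \emph{upper model} is a point $\bar x \in X$ together with an affine function $u$, such that
$$
l(x) + \psi_X(x) \le F(x,\bar y) \quad (x \in X), \qquad
F(\bar x,y) \le u(y) - \psi_Y(y) \quad (y \in Y).
$$
Since $F$ is convex-concave, a convex combination of two lower models is a lower model, and the same is true for upper models. A pair of models gives the computable \emph{certificate}
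$$
\Delta := \max_Y\,(u - \psi_Y) - \min_X\,(l + \psi_X) \;\ge\; \Gap(\bar x,\bar y).
$$
An oracle call at $z_+ = (x_+,y_+)$ produces the \emph{tangent models} $(y_+,l_+)$ and $(x_+,u_+)$, where
$$
\begin{aligned}
l_+(x) &:= f(z_+) + \la \nabla_x f(z_+), x - x_+\ra - \psi_Y(y_+),\\
u_+(y) &:= f(z_+) + \la \nabla_y f(z_+), y - y_+\ra + \psi_X(x_+).
\end{aligned}
$$

Let us explain how to choose $z_+$. Fix $\lambda>0$ and a contracting coefficient $\alpha \in (0,1]$. Define
$$
L := l + \psi_X + \lambda\omega_X, \quad L^* := \min_X L, \qquad
U := u - \psi_Y - \lambda\omega_Y, \quad U^* := \max_Y U.
$$
We keep only the points where these functions are almost optimal,
$$
S_X := \{ v \in X : L(v) \le L^* + \alpha\lambda \}, \qquad
S_Y := \{ y \in Y : U(y) \ge U^* - \alpha\lambda \},
$$
and contract the first set towards $\bar x$:
\begin{equation}\label{local}
Q := \bigl((1-\alpha)\bar x + \alpha S_X\bigr) \times S_Y, \qquad
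\psi(x,y) := \psi_X(x) + \psi_Y(y) + \lambda\omega_Y(y).
\end{equation}
The \emph{auxiliary problem} is to find a point of $Q$ with a small value of
\begin{equation}\label{G}
G(z) := \max_{v \in Q}\bigl\{ \la V(z), z-v\ra + \psi(z) - \psi(v) \bigr\}.
\end{equation}

\begin{lemma}\label{L:step}
\textup{(i)} Let $U^* - L^* \ge 4\lambda$, and let $z_+ \in Q$ satisfy $G(z_+) \le \alpha\lambda$. Then some convex combination of $(\bar x,u)$ and $(x_+,u_+)$ decreases $U^*$ by at least $\alpha\lambda$, or some convex combination of $(\bar y,l)$ and $(y_+,l_+)$ increases $L^*$ by at least $\alpha\lambda$.

\textup{(ii)} The function $\omega\bigl((1-\alpha)\bar x + \alpha v,\, y\bigr) := \frac{1}{2\alpha\lambda}\bigl[L(v) - L^* + U^* - U(y)\bigr]$ is a prox-function of $Q$ with modulus
$$
\rho(t) = \max\{\alpha\rho_X(2\alpha t),\; \rho_Y(2\alpha t)\}.
$$
\end{lemma}

So, $\O(1/\alpha)$ auxiliary problems are enough to halve the certificate. The coefficient $\alpha$ appears in the modulus in two ways. The factor in front of $\rho_X$ lets us make the two players equally small. The factor in the argument means that $\alpha k$ calls on $Q$ resolve each geometry as finely as $k$ calls on the whole set. Hence, nothing is lost by dividing the budget among the auxiliary problems.

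Improving either an upper or a lower bound is the idea of level methods~\cite{LNN95,Lan15}, which was recently used for acceleration in nonstandard norms~\cite{MBGM26}. In Euclidean space, an outer proximal loop is a known way of balancing two players~\cite{LJJ20,KG22,CLLZ25}. Lemma~\ref{L:step} does it without any assumption on $X$.

\section{Contracting-domain method for the auxiliary problem}\label{S:aux}

In this section, $Q$ is any compact convex set with a prox-function $\omega$ of modulus $\rho$, the function $\psi$ is continuous and convex, and $V$ is any monotone operator satisfying~\eqref{taylor} on $Q$.

We use the following fact. For a compact convex $S \subseteq Q$, a continuous map $W$ and a continuous convex $h$, there is a point
\begin{equation}\label{fix}
\hat v \in \Argmin_{v \in S}\,\{ \la W(\hat v), v\ra + h(v) \}.
\end{equation}
Indeed, it suffices to apply Brouwer's theorem to the map that sends $\hat v$ to the minimizer of $\la W(\hat v),v\ra + h(v) + \frac12\|v-\hat v\|_2^2$ over $S$. The \emph{starting step} on $Q$ is~\eqref{fix} with $S=Q$, $h=\psi$ and $W = T_c$, for an arbitrary $c \in Q$. By~\eqref{taylor}, its result satisfies
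\begin{equation}\label{start}
G(\hat v) \le H\rho(2)^{p+1}.
\end{equation}

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Contracting-Domain Method for Variational Inequalities (one epoch)}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization.} Given $z_0 \in Q$ and an integer $n \ge 2$. If $G(z_0)=0$, return $z_0$. Set $\beta := 1/n$, $\mu := G(z_0)/3$, $h := \psi + \mu\omega$ and $g_0 := V(z_0)$. Let $v_0$ minimize $\la g_0,\cdot\ra + h$ over $Q$.

\noindent\textbf{Iteration} $i = 0,\dots,16n+1$.
\begin{enumerate}
\item Set $B_i(v) := \la g_i, v - v_i\ra + h(v) - h(v_i)$ and $S_i := \{v \in Q : B_i(v) \le \beta\mu\}$.
\item Call the oracle at $c_i := z_i + \beta(v_i - z_i)$. Set $W_i(v) := T_{c_i}\bigl(z_i + \beta(v - z_i)\bigr)$.
\item Find $v_{i+1} \in \Argmin_{v \in S_i}\{\la W_i(v_{i+1}),v\ra + h(v)\}$. Let $\nu_i \ge 0$ be a Lagrange multiplier of the constraint $B_i \le \beta\mu$, and set $\theta_i := 1/(1+\nu_i)$.
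\item Set $g_{i+1} := (1-\theta_i)g_i + \theta_i W_i(v_{i+1})$ and $z_{i+1} := z_i + \theta_i\beta(v_{i+1} - z_i)$.
\item Call the oracle at $z_{i+1}$. If $G(z_{i+1}) \le \frac12 G(z_0)$, return $z_{i+1}$.
\end{enumerate}
If the test in Step 5 never succeeds, return $z_0$.
\smallskip\hrule\bigskip

When $\theta_i=1$, this is the step of~\cite{DN20} for an operator, with the Taylor polynomial taken at the predicted point $c_i$. When the constraint is active, the step is shortened, and this requires no new oracle calls. Prediction is also the key to the optimal Euclidean methods~\cite{ZW26,ZC26,JY26}, and shortened steps replace a line search in~\cite{CHJJS22}. Our potential is a version of the regularized gap function~\cite{Fuk92}. Gap functions are classical Lyapunov functions for damped Newton steps~\cite{MD87} and for best-response dynamics~\cite{HS09}.

Let us denote $\delta(n) := 12 H n^{1-p}\rho(1/n)^{p+1}$.

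\begin{lemma}\label{L:epoch}
If $G(z_0) \ge \delta(n)$, then Algorithm 1 returns a point $z$ with $G(z) \le \frac12 G(z_0)$.
\end{lemma}

For a power of two $N \ge 2$, the \emph{auxiliary solver} with parameter $N$ makes the starting step, and then runs $3p$ consecutive epochs for each $n = 2,4,\dots,N$.

\begin{theorem}\label{T:aux}
The auxiliary solver makes at most $216pN$ oracle calls and returns a point with $G(z) \le \delta(N)$.
\end{theorem}

\section{Contracting-domain method for saddle-point problems}\label{S:method}

We describe one stage of the method in the case $\rho_X(1/k) \ge \rho_Y(1/k)$. In the opposite case, we exchange the players and replace $F$ by $-F$.

\bigskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Contracting-Domain Saddle-Point Method (one stage)}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization.} Given a pair of models with certificate $\Delta>0$, and a power of two $k$. Set $\lambda := \Delta/12$. Let $\alpha$ be the smallest number $2^{-j}$, $j \ge 0$, with $\alpha \ge \max\{b_k/a_k,\,1/k\}$.

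\noindent\textbf{While} $U^* - L^* > 4\lambda$:
\begin{enumerate}
\item Run the auxiliary solver with $N := 2\alpha k$ on problem~\eqref{local}, using the prox-function from Lemma~\ref{L:step}. Let $z_+$ be its result.
\item If $G(z_+) > \alpha\lambda$, stop and return the initial models.
\item Replace $(\bar x,u)$ by its convex combination with $(x_+,u_+)$ that minimizes $U^*$.
\item Replace $(\bar y,l)$ by its convex combination with $(y_+,l_+)$ that maximizes $L^*$.
\end{enumerate}
Return the current models.
\smallskip\hrule\bigskip

The \emph{complete method} makes the starting step on $Z$ with $\psi = \psi_X+\psi_Y$ and takes the tangent models at the resulting point. Then it runs $3p$ consecutive stages for each $k = 1,2,4,\dots$, and stops if $\Delta=0$. Its current answer is the pair $(\bar x,\bar y)$ returned by the last finished stage, or the result of the starting step if there is no such stage.

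\begin{theorem}\label{T:upper}
For every power of two $k$, the complete method reaches
$$
\Gap(\bar x,\bar y) \le \Delta \le 288\, H\,\Phi(k)
$$
within $21000\,p^2k$ oracle calls. Consequently, for every integer $k \ge 1$, its answer after $k$ calls satisfies $\Gap(\bar x,\bar y) \le C_p H\Phi(k)$, where $C_p$ depends only on $p$.
\end{theorem}

The method does not use $H$. The norms enter only through the comparison of $\rho_X(1/k)$ and $\rho_Y(1/k)$.

For example, let $p=2$, let $X$ be any set of diameter $D$, and let $Y$ be the simplex in $\R^n$ with the $\ell_1$-norm. Then, for $k \ge 4D^{-2}\ln n$,
$$
\Gap(\bar x,\bar y) \le \O\Bigl( \frac{HD^2\sqrt{\ln n}}{k^{3/2}} + \frac{HD^3}{k^2} \Bigr),
$$
whatever the dimension of $X$. If $Y$ is a point, only the second term remains, and we recover the rate of~\cite{DN20}.

\section{Lower complexity bounds}\label{S:lower}

An oracle is \emph{local} if it gives the same answer at $z$ for any two functions that coincide in a neighbourhood of $z$. Thus, it may return derivatives of all orders. A method knows the sets, the norms, the prox-functions and $H$. It may use randomization and unlimited computation. Its queries and its answer belong to $Z$.

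\begin{theorem}\label{T:lower}
Let $p,k \ge 1$, $q_X,q_Y \in [2,\infty]$ and $R_X,R_Y,H>0$. There are sets $X$ and $Y$ of types $(q_X,R_X)$ and $(q_Y,R_Y)$, and a finite family of infinitely differentiable convex-concave functions satisfying~\eqref{lip}, with the following property. For any method making $k$ calls of a local oracle, there is a member of the family on which, for $\psi_X=\psi_Y=0$, the answer satisfies
$$
\Gap(\bar x,\bar y) \ge c_p H\,\Phi(k)
$$
with probability at least $\frac12$. Here $c_p>0$ depends only on $p$. Moreover:

\textup{(i)} if $q_X=q_Y=2$, both norms can be taken Euclidean;

\textup{(ii)} if $q_X=\infty$, $q_Y=2$ and $R_X \ge R_Y/\sqrt k$, the norm of $Y$ can be taken Euclidean and the total dimension $\O(k^5\log(k+1))$.
\end{theorem}

Theorems~\ref{T:upper} and~\ref{T:lower} together give~\eqref{main}. For $p=1$ and two arbitrary sets, the lower bound does not tend to zero. So, a Lipschitz continuous gradient gives no dimension-free rate, while a Lipschitz continuous Hessian gives exactly $\Theta(1/k)$.

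Let us describe the hard function. The minimizing player distributes a unit mass over the leaves of a tree and looks for a hidden path. Let $A_t$ be the mass that leaves this path at depth $t$. The opponent controls hidden weights $W_t \in [0,\kappa]$, and $f$ is close to
$$
\textstyle\sum_t \bigl(W_t A_t^p + A_t^{p+1}\bigr).
$$
Each call reveals one level of the tree. After $k$ calls, the mass can be spread over only about $k$ levels, which costs $\kappa/k^{p-1} + 1/k^p$. These are the two terms of~\eqref{main}. Revealing one direction per call is the classical technique of~\cite{NY83}, and the cost of spreading is familiar from lower bounds for conditional gradient methods~\cite{Jag13}. The delicate point is to make each term vanish near the origin, while keeping it convex-concave and keeping the sum smooth in the $\ell_\infty$-norm of the weights.

Finally, we compare problem~\eqref{prob} with variational inequalities on $X \times Y$ for a monotone operator whose derivative of order $p-1$ is $H$-Lipschitz.

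\begin{corollary}\label{C:vi}
For such variational inequalities on sets of types $(q_X,R_X)$ and $(q_Y,R_Y)$, the best possible guarantee for $G$ after $k$ calls is $\Theta(Ha_k^{p+1}/k^{p-1})$.
\end{corollary}

Hence, the saddle-point structure improves the rate by exactly the factor $\max\{b_k/a_k,1/k\}$, up to constants. This is a negative power of $k$ whenever $q_X \ne q_Y$.

\section{Discussion}\label{S:disc}

We counted oracle calls. For $p=2$, Step 3 of Algorithm 1 is a composite variational inequality with an affine monotone operator, so it is a convex problem. For $p \ge 3$, the Taylor polynomial need not be monotone, and we make no claim about the arithmetic cost of this step. We did not try to optimize the constants.

Our lower bound is a worst case over all sets of the given types. Particular sets, such as two cubes, may admit faster methods. The general construction has dimension $\exp(\O(k^2))$. For one arbitrary and one Euclidean player, Theorem~\ref{T:lower}(ii) shows that the exponent cannot be improved even at the price of a polylogarithmic dependence on the dimension. We do not know whether this is also true for two arbitrary players.

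\begin{thebibliography}{99}\small
\bibitem{ABJS22} D. Adil, B. Bullins, A. Jambulapati, S. Sachdeva. Optimal methods for higher-order smooth monotone variational inequalities. arXiv:2205.06167.
\bibitem{CHJJS22} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{CLLZ25} L. Chen, C. Liu, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde\O(\epsilon^{-4/7})$ second-order oracle complexity. COLT, 2025.
\bibitem{CZ26} L. Chen, X. Zhang, C. Liu, J. Li, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde\O(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity. arXiv:2604.19462.
\bibitem{Hal26} L. Chen, X. Zhang, H. Wang, C. Liu, Y. Chen, J. Zhang. Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463.
\bibitem{CGM24} J. P. Contreras, C. Guzm\'an, D. Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.
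\bibitem{DN20} N. Doikov, Yu. Nesterov. Convex optimization based on global lower second-order models. NeurIPS, 2020. arXiv:2006.08518.
\bibitem{DN23} N. Doikov, Yu. Nesterov. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894.
\bibitem{Fuk92} M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53, 1992.
\bibitem{GN15} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 2015.
\bibitem{HS09} J. Hofbauer, W. H. Sandholm. Stable games and their dynamics. J. Econom. Theory 144, 2009.
\bibitem{Jag13} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. ICML, 2013.
\bibitem{JM25} R. Jiang, A. Mokhtari. Generalized optimistic methods for convex-concave saddle point problems. SIAM J. Optim. 35, 2025.
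\bibitem{JY26} R. Jiang, T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.
\bibitem{KG22} D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.
\bibitem{Lan15} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 2015.
\bibitem{LNN95} C. Lemar\'echal, A. Nemirovskii, Yu. Nesterov. New variants of bundle methods. Math. Program. 69, 1995.
\bibitem{LZ26} Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, Z. Lin. Near-optimal higher-order oracle complexity for convex-concave minimax optimization. arXiv:2609.28246.
\bibitem{LJJ20} T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.
\bibitem{MD87} P. Marcotte, J.-P. Dussault. A note on a globally convergent Newton method for solving monotone variational inequalities. Oper. Res. Lett. 6, 1987.
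\bibitem{MBGM26} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
\bibitem{MS12} R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. SIAM J. Optim. 22, 2012.
\bibitem{NY83} A. Nemirovsky, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
\bibitem{VB26} A. Vyas, B. Bullins. Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491.
\bibitem{ZW26} H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.
\bibitem{ZC26} X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.
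\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{L:step}}

(i) Let $\tau := \alpha\lambda$ and $c := F(z_+) - \lambda\omega_Y(y_+)$. Denote
$$
L_+ := l_+ + \psi_X + \lambda\omega_X, \qquad U_+ := u_+ - \psi_Y - \lambda\omega_Y, \qquad \varphi := l_+ + \psi_X - \lambda\omega_Y(y_+).
$$
The function $\varphi$ is convex, and $\varphi \le L_+$. Substituting $v = (x,y_+)$ and $v = (x_+,y)$ into~\eqref{G}, we get
\begin{equation}\label{two}
\varphi(x) \ge c - \tau \quad \text{for } x \in (1-\alpha)\bar x + \alpha S_X, \qquad
U_+(y) \le c + \tau \quad \text{for } y \in S_Y.
\end{equation}

Suppose that $c \le U^* - 2\tau$. Then $U_+ \le U^*-\tau$ on $S_Y$, while $U < U^*-\tau$ outside $S_Y$. Both functions are concave, so the minimax theorem gives
$$
\min_{\theta \in [0,1]}\max_Y\,\bigl[(1-\theta)U + \theta U_+\bigr] = \max_Y\,\min\{U,U_+\} \le U^* - \tau.
$$

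Now suppose that $c > U^* - 2\tau$. By the definition of the models,
$$
\varphi(\bar x) \le F(\bar x,y_+) - \lambda\omega_Y(y_+) \le U(y_+) \le U^*.
$$
Hence, for every $v \in S_X$, convexity and~\eqref{two} yield
$$
\alpha\varphi(v) \ge \varphi\bigl((1-\alpha)\bar x + \alpha v\bigr) - (1-\alpha)\varphi(\bar x) \ge \alpha U^* - 3\tau.
$$
Thus $L_+ \ge U^* - 3\lambda \ge L^* + \tau$ on $S_X$, while $L > L^*+\tau$ outside $S_X$. By the minimax theorem again, some convex combination of $L$ and $L_+$ is at least $L^*+\tau$ on the whole of $X$.

(ii) The function $\omega$ is continuous and convex, and it takes values in $[0,1]$ by the definition of $S_X$ and $S_Y$. Let $z,z' \in Q$ correspond to $(v,y)$ and $(v',y')$. Since $L - \lambda\omega_X$ and $-U - \lambda\omega_Y$ are convex,
$$
J_\omega(z,z') \ge \tfrac{1}{2\alpha}\bigl[J_{\omega_X}(v,v') + J_{\omega_Y}(y,y')\bigr].
$$
It remains to use~\eqref{modulus} and the equality $\|z-z'\| = \max\{\alpha\|v-v'\|_X,\|y-y'\|_Y\}$. \qed

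\section{Convergence of the auxiliary solver}

\subsection{Proof of Lemma~\ref{L:epoch}}

We may assume that $G(z_0)>0$. Denote $\tau := \beta\mu$, $d := \rho(\beta)$ and $\eta := H(\beta d)^p$. The assumption $3\mu \ge \delta(n)$ means that
\begin{equation}\label{small}
\eta d \le \tau/4.
\end{equation}

\emph{The iterations are well defined.} We show by induction that $B_i \ge 0$ on $Q$. This holds for $i=0$. Since $B_i(v_i) = 0 < \tau$, Slater's condition is satisfied, and the multiplier $\nu_i$ exists. The point $v_{i+1}$ minimizes over $Q$ the function
$$
\la W_i(v_{i+1}),\cdot\ra + h + \nu_iB_i = (1+\nu_i)\bigl[\la g_{i+1},\cdot\ra + h\bigr] + \text{const},
$$
so $B_{i+1} \ge 0$. Moreover, $\theta_i<1$ implies $B_i(v_{i+1}) = \tau$.

Since $B_i - \mu\omega$ is convex and $B_i \ge 0$, we have $\mu J_\omega(v,v_i) \le J_{B_i}(v,v_i) \le B_i(v)$. Therefore,
\begin{equation}\label{radius}
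\|v - v_i\| \le d \quad (v \in S_i), \qquad \|v - v_i\| \le d\,B_i(v)/\tau \quad (v \in Q\setminus S_i).
\end{equation}
The second bound follows from the first one, applied to the point $v_i + \frac{\tau}{B_i(v)}(v - v_i) \in S_i$.

\emph{Averages.} Let $w_i := z_i + \beta(v_{i+1} - z_i)$. Define probability measures on $Q$ as follows: $\pi_0$ is the unit mass at $z_0$, and $\pi_{i+1}$ is $(1-\theta_i)\pi_i$ plus the mass $\theta_i$ at $w_i$. For independent $\xi,\xi' \sim \pi_i$, we have $z_i = \E\xi$. Put
$$
\bar g_i := \E V(\xi), \qquad e_i := \tfrac12\E\la V(\xi) - V(\xi'), \xi - \xi'\ra, \qquad m_i := \la V(w_i) - \bar g_i, w_i - z_i\ra.
$$
By monotonicity, $e_i \ge 0$ and $e_i + m_i = \E\la V(w_i) - V(\xi), w_i - \xi\ra \ge 0$. Consequently,
\begin{equation}\label{e}
e_i + \theta_im_i \ge 0, \qquad
e_{i+1} = (1-\theta_i)^2e_i + \theta_i(1-\theta_i)(e_i+m_i) = (1-\theta_i)(e_i + \theta_im_i).
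\end{equation}
Since $\|w_i - c_i\| \le \beta d$, inequality~\eqref{taylor} gives $\|W_i(v_{i+1}) - V(w_i)\|_* \le \eta$. By induction, $\|g_i - \bar g_i\|_* \le \eta$.

\emph{The potential.} Define
$$
D_i(v) := \la \bar g_i, z_i - v\ra + h(z_i) - h(v) + e_i/\beta, \qquad P_i := D_i(v_i) + \tau/4.
$$
We have $D_i(v) = D_i(v_i) - B_i(v) + \la g_i - \bar g_i, v - v_i\ra$. By~\eqref{small} and~\eqref{radius},
\begin{equation}\label{DP}
D_i(v) \le P_i - B_i(v) \quad (v \in S_i), \qquad D_i(v) \le P_i \quad (v \in Q).
\end{equation}
In particular, $P_i \ge D_i(z_i) \ge 0$.

Write $\theta = \theta_i$. Step 4 and the convexity of $h$ give
$$
\begin{aligned}
z_{i+1} - v_{i+1} &= (1-\theta\beta)(z_i - v_{i+1}),\\
h(z_{i+1}) - h(v_{i+1}) &\le (1-\theta\beta)\bigl(h(z_i) - h(v_{i+1})\bigr),\\
\la \bar g_{i+1} - \bar g_i, z_i - v_{i+1}\ra &= -\theta m_i/\beta.
\end{aligned}
$$
Hence, by~\eqref{e},
$$
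D_{i+1}(v_{i+1}) - (1-\theta\beta)D_i(v_{i+1})
\le \frac{e_{i+1} - (1-\theta\beta)(e_i + \theta m_i)}{\beta}
= -\frac{\theta(1-\beta)}{\beta}(e_i + \theta m_i) \le 0.
$$
Together with~\eqref{DP}, this proves
\begin{equation}\label{rec}
P_{i+1} \le (1-\theta\beta)\bigl(P_i - B_i(v_{i+1})\bigr) + \tau/4.
\end{equation}

\emph{Counting the iterations.} There are three cases in~\eqref{rec}.
\begin{itemize}
\item If $\theta<1$, then $B_i(v_{i+1}) = \tau$. Since $P_i \ge 0$ and $\theta\beta \le \frac12$, we get $P_{i+1} \le P_i - \tau/4$.
\item If $\theta=1$ and $P_i \ge \mu/2$, then $P_{i+1} \le (1-\beta)P_i + \tau/4 \le P_i - \tau/4$.
\item If $\theta=1$ and $P_i < \mu/2$, then $P_{i+1} \le \mu/2$. In this case $\bar g_{i+1} = V(z_{i+1})$ and $e_{i+1}=0$. Since $0 \le \omega \le 1$, we obtain $G(z_{i+1}) \le \max_Q D_{i+1} + \mu \le \frac32\mu = \frac12G(z_0)$, and the test succeeds.
\end{itemize}
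Finally, $P_0 \le G(z_0) + \mu + \tau/4 = (16n+1)\tau/4$. So the first two cases occur at most $16n+1$ times. \qed

\subsection{Proof of Theorem~\ref{T:aux}}

By~\eqref{start} and~\eqref{modulus}, the starting step gives $G \le 4^{p+1}H\rho(1/2)^{p+1} \le 8^p\delta(2)$. Also, $\delta(n) \le 4^p\delta(2n)$. An epoch never increases $G$, and it halves $G$ whenever $G \ge \delta(n)$. By induction, $G \le \delta(n)$ after the $3p$ epochs with parameter $n$. One epoch makes at most $2(16n+2) \le 36n$ calls. The total is at most $2 + 3p\cdot36(2N-2) \le 216pN$, and it includes a call at the returned point. \qed

\section{Proof of Theorem~\ref{T:upper}}

Consider one stage. We have $1/k \le \alpha \le 1$, so $N = 2\alpha k$ is a power of two with $N \ge 2$. Initially, $U^* - L^* \le \Delta = 12\lambda$. By Lemma~\ref{L:step}(i), every completed pass of the loop decreases this difference by at least $\alpha\lambda$. Hence there are at most $8/\alpha$ passes, and the stage makes at most $(8/\alpha)\cdot216pN = 3456pk$ calls.

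By the choice of $\alpha$, we have $b_k \le \alpha a_k \le 2\max\{b_k,a_k/k\}$. Lemma~\ref{L:step}(ii) gives $\rho(1/N) = \max\{\alpha a_k,b_k\} = \alpha a_k$. By Theorem~\ref{T:aux},
$$
G(z_+) \le 12H(2\alpha k)^{1-p}(\alpha a_k)^{p+1} \le 12H\alpha\cdot\frac{a_k^p\cdot\alpha a_k}{k^{p-1}} \le 24\,\alpha H\Phi(k).
$$
If $\Delta \ge 288H\Phi(k)$, the right-hand side is at most $\alpha\lambda$, so Step 2 never stops the stage. When the loop ends, the new certificate is at most $U^* - L^* + 2\lambda \le 6\lambda = \Delta/2$. Thus, a stage never increases $\Delta$, and it halves $\Delta$ whenever $\Delta \ge 288H\Phi(k)$.

The certificate of the tangent models at a point $z$ equals $G(z)$ for $Q=Z$ and $\psi = \psi_X+\psi_Y$. The diameter of $Z$ is at most $2a_1$. As in~\eqref{start}, the starting step therefore gives $\Delta \le H(2a_1)^{p+1} = 2^{p+1}H\Phi(1)$. Since $\Phi(k) \le 8^p\Phi(2k)$, induction shows that $\Delta \le 288H\Phi(k)$ after the $3p$ stages with parameter $k$. By then, the method has made at most $2 + 3p\cdot3456p\,(2k-1) \le 21000p^2k$ calls.

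The claim for an arbitrary number of calls follows from the monotonicity of $\Phi$ and the same doubling inequality. For fewer than $21000p^2$ calls, we use the bound for the starting step, whose result is available after one call. \qed

\section{Proofs of lower bounds}

\subsection{Proof of Theorem~\ref{T:lower}}

By symmetry, we may assume that $a_k = R_Xk^{-1/q_X}$. Set
$$
m := k+1, \qquad s := \tfrac14R_Xm^{-1/q_X}, \qquad \kappa := \tfrac{1}{2s}R_Ym^{-1/q_Y}.
$$
Then $s \ge a_k/8$, $s\kappa \ge b_k/4$ and $\kappa \le 3$. We construct sets of types $(q_X,4m^{1/q_X})$ and $(q_Y,2\kappa m^{1/q_Y})$, and functions satisfying~\eqref{lip} with a constant $H_0$ depending only on $p$, for which
\begin{equation}\label{goal}
\Gap(\bar x,\bar y) \ge 2^{-p-2}\,(\kappa + 1/m)\,m^{1-p}
\end{equation}
with probability at least $\frac12$. The theorem then follows by multiplying both norms by $s$ and the functions by $Hs^{p+1}/H_0$.

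\medskip\noindent\textbf{The sets.}
Let $\eta_i := 2^{-i}/(4m)$ for $1 \le i \le m$, and $\eta := \eta_m$. In this proof, $N := \lceil 16m^2/\eta\rceil$, and words are formed from the letters $1,\dots,N$.

Let $Y$ be the set of nonnegative $m \times N$ matrices whose rows sum to $\kappa$, with the entrywise $\ell_{q_Y}$-norm. It lies in the ball of radius $\kappa m^{1/q_Y}$, so it has the required type.

Let $X$ be the simplex of probability vectors indexed by the words of length $m$. For a word $w$ of length at most $m$, let $\mu_w(x)$ be the sum of the coordinates of $x$ whose index begins with $w$. For a word $\sigma$ of length $m$, denote its prefix of length $t$ by $\sigma[t]$. Put
$$
A_t^\sigma(x) := \mu_{\sigma[t-1]}(x) - \mu_{\sigma[t]}(x), \qquad \|h\|_X := \max_\sigma\sum_{t=1}^m|A_t^\sigma(h)|.
$$
This is a norm: if all $A_m^\sigma(h)$ vanish, then in each group of $N$ coordinates with a common prefix of length $m-1$, every coordinate equals the sum of the group, and so $h=0$. On $X$ we have $A_t^\sigma \ge 0$ and $\sum_tA_t^\sigma = 1 - \mu_\sigma$. Hence the diameter of $X$ is at most $2$.

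To construct a prox-function, let $\phi(r) := (1-r)\ln(1-r)$ and
$$
\Omega(x) := \sum_{|w|<m}\;\sum_{j=1}^N \mu_w(x)\,\phi\Bigl(\frac{\mu_{wj}(x)}{\mu_w(x)}\Bigr),
$$
where a term is zero if $\mu_w(x)=0$. Every term is the perspective of a convex function, so it is convex. Since $-r \le \phi(r) \le 0$, the function $\Omega$ is continuous on $X$, and $-m \le \Omega \le 0$.

Take a segment with direction $h$ in the relative interior of $X$, and denote derivatives along it by dots. Fix $\sigma$, and write $\mu_t := \mu_{\sigma[t]}$ and $r_t := \mu_t/\mu_{t-1}$. Keeping only the terms along $\sigma$, we get
$$
\ddot\Omega \ge \sum_t\mu_{t-1}\phi''(r_t)\,\dot r_t^2 = \sum_t\frac{\mu_{t-1}\dot r_t^2}{1-r_t}.
$$
Since $A_t^\sigma = r_1\cdots r_{t-1}(1-r_t)$, we have $\sum_t|\partial A_t^\sigma/\partial r_j| \le 2\mu_{j-1}$. By the Cauchy--Schwarz inequality,
$$
\sum_t|A_t^\sigma(h)| \le 2\sum_t\mu_{t-1}|\dot r_t| \le 2\,\ddot\Omega^{1/2}\Bigl(\sum_t\mu_{t-1}(1-r_t)\Bigr)^{1/2} \le 2\,\ddot\Omega^{1/2}.
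$$
Thus $\ddot\Omega \ge \frac14\|h\|_X^2$. Integrating and using continuity, we obtain $J_\Omega(x,x') \ge \frac1{16}\|x-x'\|_X^2$ on $X$. For $\omega_X := 1 + \Omega/m$, the inequality $J_{\omega_X}(x,x') \le t$ implies
$$
\|x-x'\|_X \le \min\{2,\,4\sqrt{mt}\} \le 4(mt)^{1/q_X},
$$
as required.

\medskip\noindent\textbf{The building block.}
Fix an infinitely differentiable nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$
K(W) := \int_0^W(1-\chi(t))\,dt, \quad
E(A) := \int_A^2(1-\chi(t))\,pt^{p-1}dt, \quad
M(A) := \int_0^A\chi(t)(p+1)t^p\,dt.
$$
Let $c_0 := E(0) \in [1,2^p]$, and set
$$
\Psi(A,W) := W(A^p - c_0) + K(W)E(A) + M(A).
$$
For $A,W \le 1$ we have $K(W)=W$, $E(A) = c_0 - A^p$ and $M(A)=0$. So $\Psi$ vanishes there. On the quadrant $A,W \ge 0$, it has the following properties.
\begin{enumerate}
\item[(a)] It is concave in $W$, since $K$ is concave and $E \ge 0$. It is convex in $A$, since $0 \le K(W) \le W$ and the derivative
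$$
\partial_A\Psi = \bigl[W - K(W) + K(W)\chi(A)\bigr]pA^{p-1} + \chi(A)(p+1)A^p
$$
is nondecreasing in $A$.
\item[(b)] $\Psi(A,W) \ge W(A^p - 2^p) + A^{p+1} - 2^{p+1}$. For $A \le 1$, we have $\Psi(A,W) = (W - K(W))(A^p - c_0) \le 0$.
\item[(c)] All partial derivatives of order $p+1$ are bounded by a constant $C = C(p)$. Indeed, the first term is a polynomial of degree $p+1$, the functions $K$ and $E$ are constant on $[2,\infty)$, and $M^{(p+1)}$ is bounded. Moreover, $\partial_W^{p+1}\Psi = K^{(p+1)}(W)E(A)$ vanishes unless $1<W<2$.
\end{enumerate}
We average this function over $m$ scales:
$$
\bar\Psi(A,W) := \frac1m\sum_{i=1}^m\eta_i^{p+1}\,\Psi(A/\eta_i,\,W/\eta_i).
$$
The average vanishes for $A,W \le \eta$. On the quadrant, it is convex-concave, its derivatives of order $p+1$ are bounded by $C$, and
\begin{equation}\label{barpsi}
\bar\Psi(0,W) \le 0, \qquad \bar\Psi(A,W) \ge W\bigl(A^p - (4m)^{-p}\bigr) + A^{p+1} - (4m)^{-p-1}.
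\end{equation}
Since the intervals $(\eta_i,2\eta_i)$ are disjoint, we also have
\begin{equation}\label{pureW}
|\partial_W^{p+1}\bar\Psi| \le C/m.
\end{equation}

\medskip\noindent\textbf{The functions.}
For a word $\sigma$ of length $m$, set
$$
f^\sigma(x,y) := \sum_{t=1}^m\bar\Psi\bigl(A_t^\sigma(x),\,y_{t,\sigma_t}\bigr).
$$
This function is convex-concave on $Z$. Let us apply $D^{p+1}f^\sigma$ to $p+1$ directions $(h,g)$ of norm at most one. Each direction satisfies $\sum_t|A_t^\sigma(h)| \le 1$ and $\max_t|g_{t,\sigma_t}| \le 1$. The result consists of $2^{p+1}$ sums over $t$, according to the variable in which each derivative is taken. A sum with at least one derivative in $A$ is at most $C\sum_t|A_t^\sigma(h)| \le C$ in absolute value. The remaining sum is at most $C$ by~\eqref{pureW}. So~\eqref{lip} holds with $H_0 = 2^{p+1}C$.

\medskip\noindent\textbf{One call reveals one letter.}
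Fix the random seed of the method, and draw $\sigma$ uniformly. Let $f_t^\sigma$ be the sum of the first $t$ terms of $f^\sigma$. It depends only on $\sigma[t]$. Consider the fictitious run in which the $t$th query is answered according to $f_t^\sigma$. If the answers are inconsistent, the method continues in any fixed way. Denote the queries by $z^t = (x^t,y^t)$, $1 \le t \le k$, and the answer of the method by $z^m$. Then $z^t$ depends only on $\sigma[t-1]$. Therefore,
$$
\E\,\mu_{\sigma[t]}(x^t) \le 1/N, \qquad \E\,y^t_{j,\sigma_j} = \kappa/N \quad (j>t).
$$
By Markov's inequality, with probability at least $1 - m(2 + m\kappa)/(N\eta) \ge \frac12$,
\begin{equation}\label{good}
\mu_{\sigma[t]}(x^t) < \eta/2 \quad\text{and}\quad y^t_{j,\sigma_j} < \eta \qquad \text{for all } t \le m \text{ and } t<j\le m.
\end{equation}
Assume~\eqref{good}. For $j>t$ we have $A_j^\sigma(x^t) \le \mu_{\sigma[t]}(x^t) < \eta/2$. So the $j$th term of $f^\sigma$ vanishes around $z^t$, and $f^\sigma = f_t^\sigma$ in a neighbourhood of $z^t$. Since the oracle is local, the real run coincides with the fictitious one, by induction on $t$.

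In particular, $\sum_tA_t^\sigma(x^m) \ge \frac12$. By Jensen's inequality, for every $r \ge 1$,
$$
\sum_t\bigl(A_t^\sigma(x^m)^r - (4m)^{-r}\bigr) \ge \tfrac m2(2m)^{-r}.
$$
Let $y^\sigma \in Y$ have the entries $\kappa$ in the positions $(t,\sigma_t)$. Let $x^\sigma$ be the vertex of $X$ with index $\sigma$, at which all $A_t^\sigma$ vanish. By~\eqref{barpsi},
$$
\Gap(x^m,y^m) \ge f^\sigma(x^m,y^\sigma) - f^\sigma(x^\sigma,y^m) \ge \tfrac m2\bigl[\kappa(2m)^{-p} + (2m)^{-p-1}\bigr],
$$
which implies~\eqref{goal}. Averaging over the seed, we find one word $\sigma$ for which~\eqref{goal} holds with probability at least $\frac12$.

\medskip\noindent\textbf{Claim (i).}
Replace the norm of $X$ by the Euclidean norm $\|h\|_X := (\sum_{|w| \le m}\mu_w(h)^2)^{1/2}$. Then $X$ lies in the ball of radius $\sqrt{m+1}$, so it has type $(2,4\sqrt m)$. Also, $\sum_tA_t^\sigma(h)^2 \le 4\|h\|_X^2$. Each of the $2^{p+1}$ sums above is now at most $C$ times the sum of the products of $p+1 \ge 2$ sequences of $\ell_2$-norm at most $2$. Hence~\eqref{lip} holds with $H_0 = 4^{p+1}C$. The rest of the proof is unchanged.

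\medskip\noindent\textbf{Claim (ii).}
When $q_Y=2$, the sum containing only derivatives in $W$ is at most $C$ by the Cauchy--Schwarz inequality, so we do not need~\eqref{pureW}. We therefore use the single scale $\eta := \eta_1 = 1/(8m)$ in $\bar\Psi$. Then $N = \O(m^3)$, and $Y$ has dimension $\O(m^4)$.

For all words $w$ of length at most $m$, choose unit vectors $\zeta_w \in \R^n$ with $|\la\zeta_w,\zeta_{w'}\ra| \le \eta/(8(m+1))$ for $w \ne w'$. By Hoeffding's inequality and the union bound, normalized random sign vectors have this property with positive probability for some $n = \O(m^5\log m)$. Replace $X$ by its image under the map $\Pi x := \sum_w\mu_w(x)\zeta_w$, and replace $A_t^\sigma$ by
$$
\hat A_t^\sigma(\xi) := \la\zeta_{\sigma[t-1]} - \zeta_{\sigma[t]},\,\xi\ra + \eta/4.
$$
Since $\sum_w\mu_w(x) = m+1$ on $X$, we have
$$
A_t^\sigma(x) \le \hat A_t^\sigma(\Pi x) \le A_t^\sigma(x) + \eta/2, \qquad x \in X.
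$$
Define the norm as before from the linear parts of $\hat A_t^\sigma$, adding a small multiple of the Euclidean norm. The diameter of $\Pi X$ is then at most $4$, and the bound on the derivatives is unchanged.

Fix a preimage in $X$ for every point of $\Pi X$, and apply~\eqref{good} to the preimages $x^t$ of the queries and of the answer. We get $\hat A_j^\sigma(\Pi x^t) < \eta$ for $j>t$, and $\sum_t\hat A_t^\sigma(\Pi x^m) \ge \frac12$. Finally, $0 \le \hat A_t^\sigma(\Pi x^\sigma) \le \eta/2$, so property (b) shows that the function is nonpositive at $(\Pi x^\sigma,y)$ for all $y \in Y$. Thus~\eqref{goal} follows as before. \qed

\subsection{Proof of Corollary~\ref{C:vi}}

The function $\frac12(\omega_X+\omega_Y)$ is a prox-function of $Z$ with modulus $\max\{\rho_X(2t),\rho_Y(2t)\}$. The upper bound follows from Theorem~\ref{T:aux}, and from~\eqref{start} for small $k$.

For the lower bound, assume that $a_k = R_Xk^{-1/q_X}$. Apply Theorem~\ref{T:lower} with both types equal to $(q_X,R_X/2)$. Let $X$ be the product of the two resulting sets, with the average of their prox-functions. It has type $(q_X,R_X)$. Take for $Y$ a single point, which has every type. The operators $V$ of the hard functions are monotone on $X$ and have the required smoothness. Their derivatives form a local oracle for these functions, and $G$ is at least the duality gap. Hence $G \ge c_pH(a_k/2)^{p+1}/k^{p-1}$ with probability at least $\frac12$. \qed

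\end{document}
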